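# FINITE TERMINATION OF A TREE GROWING ALGORITHM FOR TRADE EQUILIBRIUM, BY A DIFFERENCE OF SQUARES

Claude

*Autonomous unpublished manuscript*

Consider N regional markets for one commodity. Prices fall linearly with net imports, transportation costs are linear, and no directed loop of routes has negative cost. We prove from a single difference-of-squares identity that Glassey's tree growing algorithm, in exact arithmetic, reaches an equilibrium in finitely many operations. The proof uses no optimization theory and allows any profitable route to enter. It also covers profitable routes inside a coalition, which the original argument omits. A relaxed version of the algorithm is shown to be finite once a rule for such routes is added.

*Key words:* Spatial Price Equilibrium, Network Flows, Finite Termination.

## 1. Introduction

Regions that trade a single commodity are in equilibrium when no shipment can make a profit and every shipment actually made breaks even. Samuelson [5] characterized such a state as the solution of a maximization problem, and Takayama and Judge [7] developed the quadratic programs that result from linear supply and demand. Glassey [2] gave an algorithm that joins and splits trees of trading regions. His main result, Theorem 1 of [2], is that it finds an equilibrium in finitely many operations. A different network method for the problem is given in [4].

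The termination proofs we know for algorithms of this kind treat the iterates as optimal solutions of restricted problems. Glassey interprets prices as shadow prices of the subproblems belonging to the trees. Goldfarb and Idnani [3], whose dual method for quadratic programs makes the same kind of step, pass through a sequence of subproblem optima; see [6] for a recent account. Agazzotti, Chambolle and Royer [1] give a closely related forest algorithm for unbalanced optimal transport, and prove that each iteration solves a restricted problem.

The purpose of this note is to prove Glassey's theorem with no subproblems at all. We keep the usual plan: some quantity increases in each cycle, and it depends only on the current forest. Both statements are read off from one identity between two arbitrary flows. The quantity is not new, since it is twice the objective of the dual program in [2]. Its increment in one step is a special case of the formula of Goldfarb and Idnani (see [6, Proposition 4.3]). The simplification lies in the two-line derivation and in using the same identity for both halves of the argument. No result from these papers is assumed.

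## 2. Equilibrium conditions

There is an arc $(jk)$, with unit cost $c_{jk}$, for each ordered pair of distinct regions. A *flow* $x$ assigns a real number $x_{jk}$ to each arc. It determines the net imports, the prices and the *margins*:

$$y_n=\sum_j x_{jn}-\sum_k x_{nk}, \tag{1}$$

$$p_n=a_n-b_ny_n, \tag{2}$$

$$g_{jk}=p_k-p_j-c_{jk}. \tag{3}$$

Thus $g_{jk}$ is the profit on a unit shipped from $j$ to $k$. The flow is an *equilibrium* if

$$x_{jk}\ge 0,\qquad g_{jk}\le 0,\qquad x_{jk}\,g_{jk}=0\qquad\text{for all }(jk). \tag{4}$$

Our standing assumption is:

**(A)** Every $b_n$ is positive, and no directed loop has negative total cost.

The second part holds if the costs are nonnegative. It also holds if, as in [2], they satisfy the triangle inequality (with $c_{nn}=0$). All arithmetic is exact.

## 3. The tree growing algorithm

The algorithm maintains a flow $x\ge0$ and a *forest* $F$, that is, a set of arcs containing no loop when directions are ignored. The connected components of $F$, including isolated nodes, are called *coalitions*. At each visit to step 1,

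$$g_{jk}=0\ \text{ on }F,\qquad x_{jk}=0\ \text{ off }F. \tag{5}$$

During step 2 the same holds, except that the entering arc $(ei)$ may carry flow.

**Algorithm A1** (Glassey [2])

*Step 0.* Set $x=0$ and $F=\emptyset$.

*Step 1.* If no margin is positive, stop. Otherwise choose an arc $(ei)$ with $g_{ei}>0$.

*Step 2.*

(a) Increase $x_{ei}$, adjusting the flows on $F$ so that the margins on $F$ stay zero. Go as far as the conditions $g_{ei}\ge0$ and $x\ge0$ allow.

(b) If now $g_{ei}=0$, add $(ei)$ to $F$ and go to step 1.

(c) Otherwise an arc of $F$, whose flow is zero, blocks further increase. Delete it from $F$ and return to 2a.

We call one execution of 2a a *move*, and the passage from one visit to step 1 to the next a *cycle*. After any move, other arcs of zero flow may be deleted from $F$ as well. This changes neither $x$ nor (5), so ties may be handled in any way.

### Notes on the steps

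*Step 1.* We allow any arc of positive margin. The rule in [2] is a special case. It takes such an arc, running from a coalition $E$ to a coalition $I$, and replaces it by an arc $(ei)$ of largest margin from $E$ to $I$ with $y_e\le0\le y_i$.

Under the triangle inequality this choice is always available. Let $(jk)$ have the largest margin from $E$ to $I$. Follow arcs of $F$ backward from $j$ to a node $e$ that no arc of $F$ enters, and forward from $k$ to a node $i$ that no arc of $F$ leaves. Then $y_e\le0\le y_i$. By the triangle inequality, $g_{ei}$ is at least the sum of the margins along the walk from $e$ through $(jk)$ to $i$, and this sum is $g_{jk}$.

*Step 2.* Let $x_{ei}$ increase by $s$, and write $\beta(C)=\sum_{n\in C}1/b_n$. To keep the margins on $F$ zero, all prices in a coalition $C$ must change by the same amount $\delta$. The total net import of $C$ then changes by $-\delta\beta(C)$, and this change can come only through $(ei)$. The net imports in turn fix the flows on each tree, as one sees by working inward from the leaves. So the adjustment exists, is unique and is linear in $s$. There are two cases.

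(i) *The nodes $e$ and $i$ lie in different coalitions $E$ and $I$.* Prices in $E$ rise by $s/\beta(E)$ and prices in $I$ fall by $s/\beta(I)$. The margin $g_{ei}$ falls at a constant positive rate, so the move ends.

(ii) *They lie in the same coalition.* No price changes, and $s$ units circulate around the loop that $(ei)$ closes in $F$. This is the usual network simplex pivot, also used in [1]. The loop is not a directed one, for otherwise its margins would sum to minus its cost, whereas they sum to $g_{ei}>0$. Hence some arc of the loop is opposed to $(ei)$ and loses flow at unit rate. The move ends in 2c.

Step 2b is reached only in case (i), so $F$ remains a forest, and (5) holds again at step 1. The length of a move is the minimum of finitely many ratios. In both cases $g_{ei}$ never rises, and it falls only when $x_{ei}$ rises.

**Example** (A profitable arc inside a coalition). Take $a=(1,5,21,17)$ and all $b_n=1$. Let $c_{14}=c_{41}=c_{23}=c_{32}=2$, and let every other arc cost 4, so that the triangle inequality holds. Choosing an arc of largest margin each time gives the following run. The last column is used below.

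| Cycle | Entering arc | Resulting flows | Prices | $\sum b_ny_n^2$ |
|---|---|---|---|---|
| 1 | (13) | $x_{13}=8$ | 9, 5, 13, 17 | 128 |
| 2 | (24) | $x_{13}=8,\ x_{24}=4$ | 9, 9, 13, 13 | 160 |
| 3 | (14) | $x_{13}=7,\ x_{14}=2,\ x_{24}=3$ | 10, 8, 14, 12 | 164 |
| 4 | (23) | $x_{13}=2,\ x_{14}=6,\ x_{23}=6$ | 9, 11, 13, 11 | 200 |

After cycle 3 all four regions form one coalition, yet $g_{23}=4$. In cycle 4, three units go around the loop and arc (24) is deleted. A move of type (i) then ships three more units and reaches equilibrium.

So case (ii) does occur. The wording of step 2 in [2] accommodates it, but the proof there (through its Lemma 3) assumes that each coalition is always in internal equilibrium. We shall not need that assumption.

For any flow put

$$V=\sum_n b_ny_n^2 .$$

Primes will mark the quantities belonging to a second flow $x'$.

**Lemma 1.** *For any two flows $x$ and $x'$,*

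$$V'-V=\sum_{(jk)}(x_{jk}+x'_{jk})(g_{jk}-g'_{jk}). \tag{6}$$

**Proof.** By (2), $b_n(y_n'^{\,2}-y_n^2)=(y_n+y'_n)(p_n-p'_n)$. Sum over $n$ and substitute (1). The coefficient of $x_{jk}+x'_{jk}$ is $(p_k-p'_k)-(p_j-p'_j)$, which equals $g_{jk}-g'_{jk}$. ∎

The passage from nodes to arcs here is the one known in circuit theory as Tellegen's theorem [8].

**Theorem 1.** *Under* (A), *whatever choices are made, Algorithm* A1 *stops at an equilibrium after finitely many operations.*

**Proof.** Each cycle is finite, since every move but the last deletes an arc from $F$.

Apply (6) to the flows before and after a move. On $F$ both margins are zero, and on the other arcs except $(ei)$ both flows are zero. One term is left:

$$V'-V=(x_{ei}+x'_{ei})(g_{ei}-g'_{ei}). \tag{7}$$

This is nonnegative. It is positive whenever $g_{ei}$ falls, for then $x'_{ei}>x_{ei}\ge0$. In each cycle $g_{ei}$ falls from a positive value to zero, so each cycle strictly increases $V$.

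Now apply (6) to the flows at two visits to step 1 with the same forest. By (5) no term is left, so $V'=V$. Hence no forest occurs at step 1 twice. There are finitely many forests, so the algorithm stops. At that point $x\ge0$, no margin is positive and (5) holds, which gives (4). ∎

The structural facts that [2] derives beforehand from its quadratic program now follow from the theorem.

**Corollary 1.** *Under* (A) *there is an equilibrium whose arcs of positive flow form a forest. If the triangle inequality also holds, it can be chosen so that no region both imports and exports.*

**Proof.** The first statement follows from Theorem 1 and (5). For the second, choose $(ei)$ as in the note on step 1, so that no arc of $F$ enters $e$ and none leaves $i$. Then no node ever has both an entering and a leaving arc in $F$. ∎

Formula (7) has a plain meaning. Since $V=\sum(p_n-a_n)^2/b_n$, it measures how far prices are from their values without trade. A move of type (i) raises prices in a coalition that is exporting and lowers them in one that is importing, and so takes them farther away.

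The proof does not use the existence of an optimum, Kuhn–Tucker conditions, duality or shadow prices. It needs no separate argument that a forest determines its prices and flows, as in [2], and no formulas for subproblem solutions, as in [3, 6]. Nor does it check that deleted arcs remain unprofitable, as in [1].

## 4. The relaxed algorithm

Glassey also proposed a variant that enforces nonnegativity only on a list $L$ of arcs. As printed in [2], it has no way to end a move of type (ii) when no opposed arc is listed. This happens in cycle 4 of the Example, where $L$ is still empty. We therefore add one rule, shown in italics.

**Algorithm A2**

*Step 0.* Set $x=0$ and $F=L=\emptyset$.

*Step 1.* If no margin is positive, go to step 3a. Otherwise choose $(ei)$ with $g_{ei}>0$. *If it closes a loop in $F$ none of whose opposed arcs is in $L$, put those arcs in $L$ and go to step 3b.*

*Step 2.* Proceed as in A1, imposing $x_{jk}\ge0$ only for arcs in $L$.

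*Step 3a.* If $x\ge0$, stop.

*Step 3b.* While some flow is negative, take an arc $(jk)$ of most negative flow, delete it from $F$ and put it in $L$. Raise $x_{jk}$ to zero by the adjustment of case (i), making no tests. When $x\ge0$, go to step 1.

**Theorem 2.** *Under* (A), *Algorithm* A2 *with the added rule stops at an equilibrium after finitely many operations.*

**Proof.** At step 1, (5) holds as before. Listed arcs have nonnegative flow there, because step 2 preserves this and step 3b leaves all flows nonnegative. Every move ends: only the first move of a cycle can be of type (ii), and the added rule ensures that a listed arc blocks it.

Each visit to step 3b is finite, since it deletes an arc of $F$ at each repetition. Each visit also enlarges $L$, either through the added rule or because the first negative arc is unlisted. So there are at most $N(N-1)$ visits.

Before, between and after these visits the argument of Theorem 1 bounds the number of cycles, since the only flow whose sign it uses is $x_{ei}$, which starts at zero and increases. The algorithm therefore stops. It does so in step 3a, where (4) holds. ∎

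Both theorems assert finiteness only. We claim no polynomial bound on the number of cycles.
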